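# A Short Proof for Dynamic Matching With Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Wu's model of team matchmaking, players of two skill types arrive independently, one per period, and the matchmaker pays linear costs for waiting and for imbalance between teams. Wu showed that either a greedy or a patient policy minimizes the long-run average cost, according to an explicit threshold. We give a short, elementary proof of this theorem by summing one parity inequality. The proof applies directly to history-dependent and randomized policies and needs no bound on the size of the matching pool.

**Key words:** dynamic matching; matchmaking; parity; achievable region.

## 1 Introduction

An online game can start a session as soon as enough players are present, or it can hold them in the hope of forming fairer teams. Wu [8] solves this problem exactly for "n vs n" games with two skill types, one independent arrival per period, and linear costs. Depending on the price of imbalance, it is optimal either never to delay a game (the greedy policy), or to delay by one period whenever the game would be imbalanced (the patient policy).

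Wu's proof, the only one we know of, has three steps. First, a cap on the pool size allows an appeal to the theory of finite Markov decision processes in Puterman [6], which supplies an optimal stationary policy. Second, an exchange argument in the style of Tsitsiklis [7] rebuilds a sequence of future games to show that balanced games can be formed without delay. Third, the patient policy is evaluated through the balance equations of a Markov chain with $2n(n+1)$ states.

This paper proves the full theorem without any of these steps. We inspect the pool once every $2n$ periods and record only whether it holds an odd number of high types. Balanced games cannot change this parity. Hence an odd count forces the matchmaker either to form an imbalanced game or to keep at least $2n$ players waiting. Taking expectations and summing gives a lower bound on the cost of every policy, and the same computation holds with equality for the greedy or the patient policy.

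Several ingredients come from earlier work. The two policies, the observation that parity decides whether $2n$ players can be balanced, and formula (1) below are all in Wu [8]. Emek, Kutten and Wattenhofer [4] track the parity of the number of waiting requests, under both their algorithm and an arbitrary benchmark, in pairwise matching with adversarial arrivals. Finding a linear constraint that all policies obey, and then optimizing subject to it, is the achievable region method; see Bertsimas [2] and Dacre, Glazebrook and Niño-Mora [3]. Our contribution is to identify a single constraint of this kind that solves Wu's model. No result from these papers is assumed.

The trade-off between delay and match quality has also been studied in other models. Baccara, Lee and Yariv [1] obtain an optimal threshold mechanism in a two-sided market. Liu, Zhang and Zhang [5] give a 2-competitive rule for finite, balanced arrival streams when matching costs fall as queues grow.

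## 2 Model

We use the model of [8]. Fix an integer $n\ge 1$, a penalty $\alpha\ge 0$ and a probability $q\in[0,1]$. The pool starts empty. In each period $t=1,2,\dots$ one player arrives, whose type is H with probability $q$ and L otherwise, independently across periods. The matchmaker may then form games, each of which removes two teams of $n$ players from the pool. Let $N_t$ be the number of players left at the end of period $t$.

A game costs $2n\alpha I$, where $I$ is the absolute difference between the numbers of H players in its two teams. It is *balanced* if $I=0$. Each player also costs 1 per period of waiting. The total cost up to time $t$ is therefore

$$C_t=(\text{cost of the games formed in periods } 1,\dots,t)+N_1+\dots+N_{t-1}.$$

A policy may use the entire history and may randomize, but it does not see future arrivals. A policy is *optimal* if its average cost $\lim_{t\to\infty}E(C_t)/t$ exists and is at most $\liminf_{t\to\infty}E(C_t)/t$ under every other policy.

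In [8], a game must be formed whenever the pool reaches some large size $M$. We do not impose this restriction. Both policies below satisfy it for every $M\ge 2n+1$, so our result also covers the restricted problem.

## 3 Optimal Policy

A balanced game contains an even number of H players. Conversely, $2n$ players can be split into teams with $I=0$ if their number of H players is even, and with $I=1$ if it is odd. Both of the following policies use these splits.

The **greedy policy** forms a game as soon as $2n$ players are present.

The **patient policy** does the same if the number of H players among them is even. Otherwise it waits for the next arrival, leaves one of the $2n+1$ players in the pool, and puts the rest in a balanced game. This is always possible. The $2n$ delayed players include an odd number of each type, so both types are present, and leaving out the appropriate one makes the number of H players even.

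Divide time into *rounds* of $2n$ periods, so that round $k$ ends with period $2nk$. For an arbitrary policy, define:

- $Y_k=1$ if the pool holds an odd number of H players at the end of round $k$, and $Y_k=0$ otherwise (so $Y_0=0$);
- $Z_k=1$ if some imbalanced game is formed in round $k$, and $Z_k=0$ otherwise;
- $D_k$ as the cost of the games formed in round $k$, plus the sum of $N_t$ over the periods of that round.

Write $y_k=E(Y_k)$ and $z_k=E(Z_k)$.

**Lemma 3.1.** *Every policy satisfies $D_k\ge 2n\left(n-\tfrac12+Y_k+\alpha Z_k\right)$ for all $k\geq 1$. Equality holds for the greedy and patient policies.*

Proof of Lemma 3.1: Players leave in groups of $2n$, so $N_t\equiv t \pmod{2n}$. The first $2n-1$ periods of the round thus contribute waiting costs of at least $1+2+\dots+(2n-1)=2n(n-\frac12)$. The last pool size $N_{2nk}$ is a multiple of $2n$ and is nonzero if $Y_k=1$, so it is at least $2nY_k$. The games cost at least $2n\alpha Z_k$.

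Under the greedy and patient policies, $N_t\le 2n$ always, and $N_t=2n$ only if the pool holds an odd number of H players. So both waiting bounds are exact. The bound on game costs is exact as well, because greedy forms one game per round, with $I\le1$, and patient forms only balanced games. $\square$

Let $X$ be the number of H arrivals in a round, and let $p$ be the probability that $X$ is odd. By independence, $1-2p=E[(-1)^X]=(1-2q)^{2n}$, that is,

$$2p=1-(2q-1)^{2n}.\tag{1}$$

**Lemma 3.2.** *Every policy satisfies $y_k+z_k\ge p+(1-2p)\,y_{k-1}$ for all $k\geq 1$. Equality holds for the greedy and patient policies.*

Proof of Lemma 3.2: The players available in round $k$ are those left from round $k-1$ and the $2n$ new arrivals. Let $A$ be the event that an odd number of them have type H. The new arrivals are independent of $Y_{k-1}$, so

$$P(A)=p\,(1-y_{k-1})+(1-p)\,y_{k-1}=p+(1-2p)\,y_{k-1}.$$

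Balanced games remove even numbers of H players, so $Z_k=0$ implies $Y_k=\mathbf 1_A$. Hence $Y_k+Z_k\ge \mathbf 1_A$ in all cases, and we take expectations.

Under the patient policy $Z_k=0$, so equality holds. Under the greedy policy the available players make up a single game, so $Y_k=0$ and $Z_k=\mathbf 1_A$, and equality holds again. $\square$

Now put $\beta=\min\{\alpha,\frac1{2p}\}$, reading $1/0$ as $\infty$. Using first $2p\beta\le 1$ and $\beta\le\alpha$, and then Lemma 3.2, we get

$$y_k+\alpha z_k\;\ge\;\beta\,(2p\,y_k+z_k)\;\ge\;\beta p+\beta(1-2p)(y_{k-1}-y_k).\tag{2}$$

The last term telescopes. Writing $S_K=D_1+\dots+D_K$, Lemma 3.1 therefore gives, for every policy,

$$\frac{E(S_K)}{2nK}\;\ge\;n-\frac12+\beta p-\frac{\beta(1-2p)\,y_K}{K}.\tag{3}$$

Both lemmas are exact for the greedy and patient policies, so for them the only possible slack is in the first inequality of (2). There are two cases:

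(I). If $\alpha\le\frac1{2p}$, then $\beta=\alpha$. The greedy policy has $y_k=0$, so it attains equality in (3).

(II). If $\alpha\ge\frac1{2p}$, then $2p\beta=1$. The patient policy has $z_k=0$, so it attains equality in (3).

Finally, $S_K\le C_t\le S_{K+1}$ whenever $2nK<t\le 2n(K+1)$, and the last term of (3) tends to 0 because $0\le y_K\le1$. So every policy has $\liminf E(C_t)/t\ge n-\frac12+\beta p$, and $E(C_t)/t$ converges to this value under the policy named in (I) or (II). Substituting (1), we have proved:

**Theorem 3.3** (Wu [8]). *In the model of Section 2, the greedy policy is optimal if*

$$\alpha\le\frac{1}{1-(2q-1)^{2n}},$$

*and the patient policy is optimal if*

$$\alpha\ge\frac{1}{1-(2q-1)^{2n}}.$$

*The threshold is read as $\infty$ for $q\in\{0,1\}$. The optimal average cost is*

$$n-\tfrac12+\tfrac12\min\left\{\alpha\left(1-(2q-1)^{2n}\right),\,1\right\}.$$

The proof also recovers Wu's formulas for the costs of the two policies at every $\alpha$. The greedy policy has $y_k=0$ and $z_k=p$, so its average cost is $n-\frac12+\alpha p$. The cost of the patient policy does not depend on $\alpha$, so for $0<q<1$ case (II) shows that it equals $n$. Thus, for $0<q<1$, both policies are optimal only when $\alpha$ is exactly at the threshold.

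## 4 Discussion

The argument explains why two policies suffice. Suppose $0<q<1$, and consider a policy for which $y_k$ and $z_k$ have long-run averages $y$ and $z$. Lemma 3.2 says that $2py+z\ge p$, and Lemma 3.1 says that the average cost exceeds $n-\frac12$ by at least $y+\alpha z$. The region

$$\{(y,z): y\ge0,\ z\ge 0,\ 2py+z\ge p\}$$

has just two vertices, $(0,p)$ and $(\frac12,0)$. The greedy policy attains the first and the patient policy attains the second. The threshold is the value of $\alpha$ at which the two vertices cost the same, and $\beta$ is the dual variable of this linear program.

Inequality (3) also gives a finite-horizon guarantee. For any number of rounds $K$, the value of $E(S_K)$ under the policy in Theorem 3.3 exceeds that under any other policy by at most $2n\beta(2q-1)^{2n}$, even if the other policy knows $K$ in advance. In particular, when $q=\frac12$, the policy in Theorem 3.3 minimizes $E(S_K)$ for every $K$.
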